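# High-dimensional user-item covariates in latent factor recommender systems: a trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system often describes a user-item pair by many covariates, each comparing one attribute of the user with one attribute of the item. We determine when the latent factor model removes the resulting curse of dimensionality. Suppose that there are $d$ such covariates, built from distinct attributes with at most $L$ levels, and that ratings are bounded. The preference is an arbitrary function of the covariates, subject to having rank at most $K$ as a matrix over all user and item profiles. For $K\ge L$, we find the minimax prediction error over all sampling distributions, up to logarithmic factors in the sample size and a polynomial in $K$ that depends on $L$. When the covariates are of one type, the required number of ratings is, up to these factors, logarithmic, linear or exponential in $d$. The case and the base of the exponential can be read from a single covariate. The proof rests on a new entropy inequality, which converts low rank between users and items into low rank between covariates. We also obtain a one-dimensional nonparametric rate for Hölder preferences and a class of continuous covariates and, outside the exponential case, a polynomial-time method for designed ratings and product test distributions.

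**Keywords:** Cold-start, Curse of dimensionality, Discrete covariates, Latent factor model, Minimax rate, Tensor train.

## 1. Introduction

Personalized prediction relies on two kinds of structure. The latent factor model says that the preference matrix has low rank. Covariates say that user-item pairs which look alike are rated alike. Many covariates belong to the pair: whether an artist carries a tag that the user follows, whether a book is in the user's language, or whether a price is within the user's budget.

Dai et al. (2019) combine the two structures in their smooth neighborhood recommender. They connect pairs that have the same discrete covariates, and propose this as a way around the curse of dimensionality. They also single out nonparametric modeling with high-dimensional covariates as an open question. Their explicit convergence rate, however, assumes that two pairs are connected with probability bounded away from zero. With $d$ independent discrete covariates, this probability is exponentially small in $d$. Other approaches take the factors to lie in the span of known features or basis functions (Yang and Ma, 2026; Agarwal et al., 2026), or postulate low rank between the covariates (Novikov et al., 2016).

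Three difficulties stand in the way of a nonparametric answer. First, neither structure suffices alone. A general function of $d$ binary covariates has $2^d$ parameters, and so does a general rank-one matrix with $2^d$ user profiles. Second, with polynomially many ratings, a new pair typically shares neither its user profile, nor its item profile, nor its covariate vector with any observed pair. Third, ratings are not missing completely at random.

In this article, we show that the two structures together can be exponentially stronger than either one, and we determine exactly when. We consider discrete covariates built from distinct attributes with a bounded number of levels, and impose the rank condition on all profiles. To a covariate we attach two integers $s$ and $t$ and a property called rigidity. For $d$ covariates of one type, and a fixed rank at least the number of levels, the worst-case number of ratings needed is of order

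- $\log d$, if the covariate is rigid;
- $d$, if it is not rigid and $s=t=1$;
- $\max(s,t)^d$, otherwise.

Each statement holds up to the squared logarithm of the stated quantity. A single formula covers all mixtures of types. The reason is structural: when $s=t=1$, rank $K$ between users and items forces rank polynomial in $K$ across every division of the covariates into two groups, however large $d$ is.

The closest structural results come from communication complexity. For the binary covariates XOR and AND, the rank equals the number of terms in a Fourier or monomial expansion (Bernasconi and Codenotti, 1999; Buhrman and de Wolf, 2001). For binary-valued covariates of sufficiently large rank, it controls the polynomial degree (Pitassi and Robere, 2018; de Rezende et al., 2020). For the covariate that records an unordered pair of levels, low rank between covariates follows from the four-party rank inequality of Song et al. (2023). Under product distributions with a connectivity condition, Bhangale et al. (2024) show that a large three-wise correlation implies correlation with a product function times a low-degree function. Our results cover every finite covariate and describe the whole function with polynomial bounds, which allows the sampling distribution to be arbitrary.

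Section 2 introduces the model, and Section 3 defines the indices and the estimators. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2. Latent factors with user-item covariates

A user is described by a profile $u=(u_1,\dots,u_d)\in A_1\times\cdots\times A_d$, and an item by a profile $i=(i_1,\dots,i_d)\in B_1\times\cdots\times B_d$. The covariate vector of the pair is

$$x_{ui}=\big(\phi_1(u_1,i_1),\dots,\phi_d(u_d,i_d)\big),$$

where each $\phi_l$ is a known nonconstant map. A map may ignore one argument, so covariates of the user alone or the item alone are included. The parameter space is

$$\Theta_K=\big\{\theta:\ \theta_{ui}=f(x_{ui})\text{ for some } f,\ \ \operatorname{rank}(\theta)\le K,\ \ \|\theta\|_\infty\le1\big\}.\tag{1}$$

The first condition is the smoothness assumption of Dai et al. (2019) for the network of equal discrete covariates. The second is the latent factor model $\theta_{ui}=p_u^Tq_i$. It applies to all profiles, including those of "cold-start" users and items.

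The data $\Omega$ consist of $N\ge2$ independent copies of $(u,i,r)$, where $(u,i)\sim\pi$ and $E(r\mid u,i)=\theta^0_{ui}$. The distribution $\pi$ is unknown and may depend on $\theta^0$ in any way. Accuracy is measured by $\|\hat\theta-\theta^0\|_\pi^2=E_{(u,i)\sim\pi}(\hat\theta_{ui}-\theta^0_{ui})^2$.

An *unfolding* of a function of several variables is the matrix whose rows are indexed by some of the variables and whose columns are indexed by the rest. We write $\operatorname{rank}(\theta;u_T)$ for the rank of the unfolding with rows $u_T=(u_l)_{l\in T}$, and similarly for other sets of variables. If $\operatorname{rank}(f;x_1,\dots,x_l)\le D$ for every $l$, then $f$ is a tensor train,

$$f(x)=F_1(x_1)F_2(x_2)\cdots F_d(x_d),\tag{2}$$

with matrices of size at most $D\times D$ (Oseledets, 2011).

## 3. Methods

### 3.1. Proposed method

Consider one covariate $\phi$ on a finite set $A\times B$. Let $\mathcal V(\phi)$ be the space of complex $A\times B$ matrices that are constant on the level sets of $\phi$. A *block* is a nonempty rectangle $A'\times B'$ that is a union of level sets.

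- The *user index* $s(\phi)$ is the largest number of disjoint blocks with the same column set $B'$.
- The *item index* $t(\phi)$ is the largest number of disjoint blocks with the same row set $A'$.
- The covariate is *rigid* if every rank-one matrix in $\mathcal V(\phi)$ is constant.

The only block of a rigid covariate is $A\times B$, so both of its indices equal one. Lemma 1 expresses the user index in linear terms.

**Lemma 1** *For every covariate on a finite set, $s(\phi)=\max_{q\ne0}\dim\{p:\ pq^T\in\mathcal V(\phi)\}$.*

Write $s_l=s(\phi_l)$ and $t_l=t(\phi_l)$, and let $d_1$ be the number of covariates that are not rigid. The *effective dimension* is

$$\Lambda=\prod_{l=1}^d s_l+\prod_{l=1}^d t_l+d_1+\log d.\tag{3}$$

The proposed recommender imposes both structures at once:

$$\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta_K}\sum_{(u,i,r)\in\Omega}(r-\theta_{ui})^2.\tag{4}$$

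### 3.2. Scalable computation

No general polynomial-time method should be expected for passively collected ratings. If $x_l$ indicates whether two binary attributes agree, then every parity of the $x_l$ has rank one. The model therefore contains learning parities with noise, which is believed to be hard (Blum et al., 2003).

The situation changes if the system can request ratings of chosen pairs. Let $\nu=\nu_1\times\cdots\times\nu_d$ be a known distribution of covariate vectors, and fix integers $D$ and $n$. Let $\mathcal H_0$ be the space of constants. For $l=1,\dots,d$:

1. Form a vector $w$ of orthonormal basis functions of $\mathcal H_{l-1}\otimes L^2(\nu_l)$.
2. Draw $n$ independent couples $(x,x')$. Both members have law $\nu$, their first $l$ coordinates are drawn independently, and their other coordinates coincide. Request ratings $r,r'$ of pairs with these covariates.
3. Average $rr'\,w(x)w(x')^T$ and symmetrize to obtain $\hat G_l$. Let $\mathcal H_l$ be spanned by the functions $v^Tw$, where $v$ runs over the leading $D$ eigenvectors of $\hat G_l$, or over all of them if there are fewer.

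Finally, request $n$ ratings at independent draws from $\nu$. Let $\tilde f\in\mathcal H_d$ have as its coefficients, in an orthonormal basis $(h_j)$, the averages of $r\,h_j(x)$.

The procedure uses $(2d+1)n$ ratings, all of which can be chosen in advance. It combines the sequential truncation of Cramer et al. (2010) with the paired queries of Kushilevitz and Mansour (1993).

## 4. Theory

We use the following assumptions.

**Assumption A.** Every set $A_l$ and $B_l$ has at most $L$ elements.

**Assumption B.** The ratings satisfy $|r|\le1$.

Below, $c\ge1$ is a fixed integer and $C$ is a constant that may change between occurrences. Both depend only on $L$.

**Theorem 1** *Under Assumption A, every $\theta\in\Theta_K$ and every $T\subseteq\{1,\dots,d\}$ satisfy*

$$\operatorname{rank}(\theta;u_T)\le K^c\prod_{l\notin T}s_l,\qquad \operatorname{rank}(\theta;i_T)\le K^c\prod_{l\notin T}t_l.$$

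*In particular, if all $s_l=t_l=1$, then every unfolding of $\theta$ and of $f$ has rank at most $K^{2c}$.*

For covariates of index one, the tensor train form (2) is thus a consequence of the latent factor model. For rigid covariates, sparsity is a consequence as well.

**Theorem 2** *Under Assumption A, every $\theta\in\Theta_K$ depends on at most $5K^{6c+1}$ of the rigid covariates.*

Let $\mathcal R_N$ be the minimax value of $E\|\hat\theta-\theta^0\|^2_\pi$. The infimum is over all estimators, and the supremum is over $\theta^0\in\Theta_K$, all $\pi$, and all rating distributions satisfying Assumption B.

**Theorem 3** *Under Assumptions A and B, for every $\pi$ and every $\theta^0$, the estimator (4) satisfies*

$$E\|\hat\theta-\theta^0\|_\pi^2\le2\inf_{\theta\in\Theta_K}\|\theta-\theta^0\|_\pi^2+CK^C\,\frac{\Lambda\log^2N}{N}.$$

*If $K\ge L$, then*

$$\frac1C\min\Big(1,\frac{\Lambda}{N}\Big)\le\mathcal R_N\le CK^C\,\frac{\Lambda\log^2N}{N}.$$

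The upper bound needs no incoherence, no lower bound on singular values, and no condition on the sampling probabilities. By comparison, the distribution-free bound of Srebro et al. (2005), which uses rank alone, scales with the number of profiles, and this is at least $2^{d/2}$.

**Corollary 1** *Suppose that Assumptions A and B hold, $K\ge L$, and all $\phi_l$ equal one map $\phi$. For $0<\epsilon<1/C$, the smallest $N$ with $\mathcal R_N\le\epsilon$ lies between $\Lambda/(C\epsilon)$ and $CK^C(\Lambda/\epsilon)\log^2(\Lambda/\epsilon)$, where*

$$\Lambda\asymp\begin{cases}\log(2d)&\text{if }\phi\text{ is rigid},\\ d&\text{if }\phi\text{ is not rigid and }s(\phi)=t(\phi)=1,\\ \max\{s(\phi),t(\phi)\}^d&\text{otherwise.}\end{cases}$$

Continuous covariates can be added under the following replacement for Assumption A.

**Assumption C.** Each covariate is of one of two kinds. A discrete covariate has $|A_l|,|B_l|\le L$ and $s_l=t_l=1$. A continuous covariate takes values in $[0,1]$, and there are $a_l^*,b_l^*$ such that $\phi_l(a_l^*,\cdot)$ and $\phi_l(\cdot,b_l^*)$ are both onto $[0,1]$. For some $0<\alpha\le1$, the true function satisfies $|f(x)-f(x')|\le\|x-x'\|_2^\alpha$ whenever $x$ and $x'$ have the same discrete coordinates.

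The continuous kind includes $|a-b|$, $ab$ and $\min(a,b)$ on $[0,1]^2$. To estimate $f$, round each continuous covariate to the center of one of $\lceil N^{1/(2\alpha+1)}\rceil$ equal cells. Then apply least squares over tensor trains (2) that are bounded by one and have $D=K^{2c}$.

**Corollary 2** *If $\theta^0\in\Theta_K$ and Assumptions B and C hold, then for every $\pi$ this estimator satisfies*

$$E\|\hat\theta-\theta^0\|_\pi^2\le CK^C\,d\log(2d)\,N^{-\frac{2\alpha}{2\alpha+1}}\log N.$$

The exponent of $N$ is the one that Corollary 1 of Dai et al. (2019) gives for the squared error. Their result assumes that the distance between two covariate vectors has a density bounded away from zero. That fails near zero when two or more continuous covariates have a bounded joint density. Here the exponent holds in every dimension.

**Theorem 4** *Suppose that $\theta^0\in\Theta_K$, Assumptions A and B hold, all $s_l=t_l=1$, and requested ratings are independent given their pairs. With $D=K^{2c}$, the procedure of Section 3.2 satisfies*

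$$E\|\tilde f-f\|_{L^2(\nu)}^2\le3L^2\,d\,D^{3/2}n^{-1/2}.$$

*It uses $d$ eigendecompositions of order at most $L^2D$ and a number of other arithmetic operations polynomial in $d,D,L,n$.*

## 5. Examples

Table 1 applies Corollary 1 to some common covariates.

**Table 1:** *Effective dimension of $d$ covariates of one type. Levels are $1,\dots,L$ unless stated otherwise.*

| Covariate $\phi(a,b)$ | $(s,t)$ | Rigid | Order of $\Lambda$ |
|---|---|---|---|
| Match $I(a=b)$, $L\ge3$ | $(1,1)$ | Yes | $\log d$ |
| Comparison $I(a\ge b)$, $L\ge3$ | $(1,1)$ | Yes | $\log d$ |
| Match $I(a=b)$, $L=2$ | $(1,1)$ | No | $d$ |
| Difference $a-b$ | $(1,1)$ | No | $d$ |
| Unordered pair $\{a,b\}$ | $(1,1)$ | No | $d$ |
| Shared tag $ab$, with $a,b\in\{0,1\}$ | $(1,1)$ | No | $d$ |
| Graded tag $ab$, with $a\in\{0,1,2\}$, $b\in\{0,1\}$ | $(2,1)$ | No | $2^d$ |
| User attribute $a$ | $(L,1)$ | No | $L^d$ |

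In the first two rows the indicator matrix has rank $L$, so every nonconstant element of $\mathcal V(\phi)$ has rank at least $L-1\ge2$. The proper blocks of the difference are two corner cells, and the blocks of the unordered pair are the squares $A'\times A'$.

The two tag examples show that the classification is sensitive to coding. A third level of user interest creates the blocks $\{1\}\times\{1\}$ and $\{2\}\times\{1\}$. This raises the worst-case number of ratings from order $d$ to order $2^d$, although no nonconstant function of the graded tag depends on the user alone.

## 6. Summary

For discrete covariates built from distinct attributes with boundedly many levels, the effective dimension (3) determines how many ratings a nonparametric latent factor recommender needs, up to the factors in Theorem 3. Rigid covariates contribute logarithmically, other covariates of index one contribute additively, and indices above one multiply.

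The exponent $c$ comes from a compactness argument, and we have not determined its best value. The rank condition must hold over all profiles, apart from the approximation error allowed in Theorem 3. Covariates that share attributes are covered only when they can be merged into groups of bounded size.

## Appendix: technical proofs

**Proof of Lemma 1.** Indicators of disjoint blocks with a common column set show that the maximum is at least $s(\phi)$.

Conversely, fix $q\ne0$ with support $B'$. The sets $A'$ for which $A'\times B'$ is a union of level sets are closed under unions and differences. Each is therefore a union of minimal nonempty ones, which are disjoint and at most $s(\phi)$ in number. If $pq^T\in\mathcal V(\phi)$, the support of $p$ is such a set $A'$. Hence evaluation at one point of each minimal set is injective on $\{p:pq^T\in\mathcal V(\phi)\}$. □

**Entropy notation.** In Lemmas 2 and 3, the letters $A,B,E,F$ denote finite-dimensional complex Hilbert spaces. A *state* $\rho$ is a positive semidefinite matrix of trace one, and a unit vector $\psi$ defines the state $\psi\psi^*$. Marginals such as $\rho_E$ are partial traces. We write $H(E)=-\operatorname{tr}\rho_E\log\rho_E$ and $\mathrm D(\mu\|\nu)=\operatorname{tr}\mu(\log\mu-\log\nu)$.

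A *measurement* $X$ on $A$ is a finite family of vectors $\xi$ with $\sum\xi\xi^*=I$. For a state on $E\otimes A$, put $\rho^\xi=(I\otimes\xi^*)\rho(I\otimes\xi)$. The outcome $\xi$ has probability $\omega_\xi=\operatorname{tr}\rho^\xi$ and leaves the state $\rho^\xi/\omega_\xi$. The mutual information

$$I(X:E)=\sum_\xi \mathrm D(\rho^\xi\|\omega_\xi\rho_E)$$

equals the expected decrease of $H(E)$. We use concavity of entropy, the chain rule and data processing for mutual information, and the equality of the entropies of complementary marginals of a unit vector (Watrous, 2018, Chapter 5).

For positive definite $\sigma$, define the inner product

$$\langle M,M'\rangle_\sigma=\int_0^\infty\operatorname{tr}\big\{M^*(\sigma+z)^{-1}M'(\sigma+z)^{-1}\big\}\,dz.$$

It satisfies $\langle\sigma,M\rangle_\sigma=\operatorname{tr}M$ and $\|M^*\|_\sigma=\|M\|_\sigma$, and it is nonnegative on pairs of positive semidefinite matrices. Two further facts are taken from Gao and Rouzé (2022, Section 2.3). First, $\sigma\preceq\kappa\sigma'$ implies $\|M\|^2_{\sigma'}\le\kappa\|M\|^2_\sigma$. Second, for $\mu\succeq0$ and $\nu\succ0$, Taylor's formula reads

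$$\mathrm D(\mu\|\nu)-\operatorname{tr}(\mu-\nu)=\int_0^1(1-z)\,\|\mu-\nu\|^2_{(1-z)\nu+z\mu}\,dz.$$

Bounding the subscript from below by $(1-z)\nu$, or from above by $\sigma$, gives

$$\mathrm D(\mu\|\sigma)\le\|\mu\|_\sigma^2-\operatorname{tr}\mu\qquad\text{for }\mu\succeq0,\tag{5}$$

$$\mathrm D(\mu\|\nu)\ge\tfrac12\|\mu-\nu\|_\sigma^2\qquad\text{for }0\preceq\mu,\nu\preceq\sigma\text{ with }\operatorname{tr}\mu=\operatorname{tr}\nu.\tag{6}$$

For singular $\nu$ in (6), replace $\nu$ by $(1-\epsilon)\nu+\epsilon\sigma\succeq\nu$, which does not increase $\mathrm D$, and let $\epsilon\to0$. The use of this norm to obtain constants independent of an auxiliary space follows Gao and Rouzé (2022).

Say that a subspace $\mathcal V\subseteq A\otimes B$ has *index at most $s$*, where $1\le s\le\dim A$, if $\dim\{p:p\otimes q\in\mathcal V\}\le s$ for all $q\ne0$.

**Lemma 2** *Let $\mathcal V\subseteq A\otimes B$ have index at most $s$. There are a measurement $Y$ on $B$ and a constant $c'$, depending only on $\mathcal V$ and $s$, with the following property. For every $E$ and every state $\rho$ with range in $E\otimes\mathcal V$, some measurement $X$ on $A$ satisfies*

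$$I(X:E)\le\log s+c'\,I(Y:EA).$$

**Proof of Lemma 2.** Restrict $E$ so that $\sigma=\rho_E$ is invertible, and put $a=\dim A$. For a matrix $M$ on $E\otimes A$, write $\|M\|=\|M\|_{\sigma\otimes I}$. In any orthonormal basis of $A$, its blocks satisfy $\|M\|^2=\sum_{j,k}\|M_{jk}\|_\sigma^2$. Hence $\|ZM\|\le\|Z\|_{\rm op}\|M\|$ when $Z$ acts on $A$.

Choose $Y$ so that its matrices $\eta\eta^*$ span all matrices on $B$. Let $\rho^\eta$ be the resulting matrices on $E\otimes A$, and put $\Delta_\eta=\rho^\eta-\omega_\eta\rho_{EA}$. Both $\rho^\eta$ and $\omega_\eta\rho_{EA}$ are at most $\rho_{EA}$. Also $\rho_{EA}\preceq a\,\sigma\otimes I$, because the average of the conjugates of $\rho_{EA}$ by the $a^2$ Weyl unitaries of $A$ is $\sigma\otimes I/a$. Thus (6) gives

$$\sum_\eta\|\Delta_\eta\|^2\le2a\,I(Y:EA).\tag{7}$$

Write the projector onto $\mathcal V^\perp$ as $\Pi=\sum_\eta Z_\eta\otimes\eta\eta^*$. The partial trace of $\Pi\rho=0$ over $B$ gives $\sum_\eta Z_\eta\rho^\eta=0$, that is,

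$$Z\rho_{EA}=-\sum_\eta Z_\eta\Delta_\eta,\qquad Z=\sum_\eta\omega_\eta Z_\eta=\operatorname{tr}_B\{\Pi(I\otimes\rho_B)\}.\tag{8}$$

If $\rho_B=\sum_j\lambda_jq_jq_j^*$ is a spectral decomposition, then $p^*Zp=\sum_j\lambda_j\|\Pi(p\otimes q_j)\|_2^2$. So $Z\succeq0$, and its kernel has dimension at most $s$. The states on $B$ form a compact set. Hence all but the $s$ smallest eigenvalues of $Z$ are at least some $\gamma>0$ that does not depend on $\rho$.

Let $e_1,\dots,e_a$ be orthonormal eigenvectors of $Z$ in increasing order of eigenvalue, and let $\rho_{jk}$ be the blocks of $\rho_{EA}$ in this basis. By (7), (8) and the Cauchy-Schwarz inequality,

$$\delta:=\sum_{j>s}\sum_{k}\|\rho_{jk}\|_\sigma^2\le\gamma^{-2}\|Z\rho_{EA}\|^2\le2a\gamma^{-2}\Big(\sum_\eta\|Z_\eta\|^2_{\rm op}\Big)I(Y:EA).\tag{9}$$

Put $R=2^{a-s}$. For $j\le s$ and signs $\varepsilon=(\varepsilon_k)_{k>s}$, define

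$$\xi_{j\varepsilon}=R^{-1/2}\Big(e_j+s^{-1/2}\sum_{k>s}\varepsilon_ke_k\Big).$$

These $sR$ vectors form a measurement $X$. The outcome $(j,\varepsilon)$ gives the matrix $M_{j\varepsilon}/R$ on $E$, where

$$M_{j\varepsilon}=M_j+s^{-1/2}\sum_{k>s}\varepsilon_k(\rho_{jk}+\rho_{kj})+s^{-1}\sum_{k'>k>s}\varepsilon_k\varepsilon_{k'}(\rho_{kk'}+\rho_{k'k})$$

and $M_j=\rho_{jj}+s^{-1}\sum_{k>s}\rho_{kk}$. The $M_j$ are positive semidefinite and sum to $\sigma$, so $\sum_j\|M_j\|_\sigma^2\le\|\sigma\|_\sigma^2=1$. Orthogonality of the sign monomials then yields

$$R^{-1}\sum_{j,\varepsilon}\|M_{j\varepsilon}\|_\sigma^2\le1+4\delta.$$

Replacing the outcome probabilities by $1/(sR)$ in the definition of $I(X:E)$ adds a nonnegative Kullback-Leibler divergence. Therefore, by (5),

$$I(X:E)\le\log s+R^{-1}\sum_{j,\varepsilon}\mathrm D(M_{j\varepsilon}\|\sigma)\le\log s+4\delta.$$

Together with (9), this proves the lemma. □

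The next lemma is the entropy inequality. Its proof measures one factor at a time and charges the information gained to a decrease in entanglement, as in Yang et al. (2005).

**Lemma 3** *Let $\mathcal V_l\subseteq A_l\otimes B_l$ have index at most $s_l$, with constant $c_l'$ in Lemma 2, for $l=1,\dots,k$. Let $c\ge1$ satisfy $c\ge1+c_l'$ for all $l$. Every unit vector $\psi\in E\otimes F\otimes\mathcal V_1\otimes\cdots\otimes\mathcal V_k$ satisfies*

$$H(E)\le\sum_{l}\log s_l+c\,H(EA_1\cdots A_k),\tag{10}$$

$$\operatorname{rank}(\psi;E)\le\operatorname{rank}(\psi;EA_1\cdots A_k)^c\prod_ls_l.\tag{11}$$

**Proof of Lemma 3.** We prove (10) by induction, the case $k=0$ being trivial. Apply Lemma 2 to the marginal on $EA_kB_k$, and perform both measurements. Each outcome leaves a unit vector in $E\otimes F\otimes\mathcal V_1\otimes\cdots\otimes\mathcal V_{k-1}$. Write $\bar H$ for its expected entropies. By the chain rule and data processing,

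$$H(E)-\bar H(E)=I(X:E)+I(Y:E\mid X)\le I(X:E)+I(Y:EA_k)\le\log s_k+c\,I(Y:EA_k).$$

Now perform $Y$ first. It lowers $H(EA_1\cdots A_k)$ in expectation by $I(Y:EA_1\cdots A_k)\ge I(Y:EA_k)$. After this measurement, that entropy equals $H(FB_1\cdots B_{k-1})$. By concavity, $X$ does not increase the latter in expectation, and after $X$ it equals $H(EA_1\cdots A_{k-1})$. Hence

$$\bar H(EA_1\cdots A_{k-1})\le H(EA_1\cdots A_k)-I(Y:EA_k).$$

The two displays and the induction hypothesis, averaged over outcomes, give (10).

For (11), apply an invertible map on $E$ that makes all nonzero singular values of the unfolding along $E$ equal, and normalize. This preserves both ranks and membership in the tensor product. Then $H(E)=\log\operatorname{rank}(\psi;E)$, while $H(EA_1\cdots A_k)\le\log\operatorname{rank}(\psi;EA_1\cdots A_k)$. □

**Proof of Theorem 1.** By Lemma 1, $\mathcal V_l=\mathcal V(\phi_l)$ has index at most $s_l$. Under Assumption A only finitely many such subspaces and their transposes occur, so one integer $c=c(L)$ serves for all of them.

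Let $E$ be indexed by $u_T$ and $F$ by $i_T$. Then $\theta\in E\otimes F\otimes\bigotimes_{l\notin T}\mathcal V_l$, and (11) gives the first bound. The second is symmetric. The last claim follows from

$$\operatorname{rank}(\theta;u_T,i_{T'})\le\operatorname{rank}(\theta;u_T)\operatorname{rank}(\theta;i_{T'})$$

and $\operatorname{rank}(f;x_T)=\operatorname{rank}(\theta;u_T,i_T)$. □

Theorem 2 needs a normal form. Its proof uses the flat extension idea of Curto and Fialkow (1996).

**Lemma 4** *Let $g\ne0$ be a complex tensor all of whose unfoldings have rank at most $n$. There are at most $n$ nonzero product tensors $w^j=\bigotimes_lw_l^j$ such that $g$ is a linear combination of product tensors, each having the same factors as some $w^j$ in all but at most $4n^2$ modes.*

**Proof of Lemma 4.** For disjoint sets $S,T$ of modes, contract every other mode $l$ with a vector $z_l$. This gives a matrix $g_{S,T}(z)$ with rows indexed by $S$ and columns by $T$. Its maximal rank $\varrho(S,T)$ is nondecreasing in both sets and lies between $1$ and $n$.

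Starting from empty sets, add one or two modes as long as this increases $\varrho$. We stop with $|S|+|T|\le2n$ and

$$\varrho(S,T)=\varrho(S\cup\{l\},T)=\varrho(S,T\cup\{l\})=\varrho(S\cup\{l\},T\cup\{l'\})=k\tag{12}$$

for all distinct remaining modes $l,l'$. Call $z$ *regular* if $g_{S,T}(z)$ has rank $k$, and fix a regular $z^0$. For generic $z$, one can pass from $z^0$ to $z$ through regular points by changing one mode at a time. Indeed, a minor that is nonzero at $z^0$ is a nonzero polynomial in $z$ at each intermediate point.

By (12), such a step changes neither the column space nor the row space. By continuity, $g_{S,T}(z)=UG(z)W$ for all $z$, where $U$ and $W$ are fixed matrices of rank $k$, and $G$ is a multilinear $k\times k$ matrix with $G(z^0)=I$.

Let $z[y]$, $z[y']$ and $z[y,y']$ denote $z$ with mode $l$, mode $l'$, or both replaced. For regular $z$, (12) shows that

$$\begin{pmatrix}G(z)&G(z[y'])\\G(z[y])&G(z[y,y'])\end{pmatrix}$$

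has rank $k$. Hence $G(z[y,y'])=G(z[y])G(z)^{-1}G(z[y'])$. So $G(z[y])G(z)^{-1}$ is unchanged by a regular step in any mode other than $l$.

Put $X_l(y)=G(z^0[y])$. By continuity, $G(z[y])=X_l(y)G(z)$ whenever $z_l=z_l^0$. Consequently $G(z)=\prod_lX_l(z_l)$ in any order, and matrices belonging to different modes commute.

Choose a set $J$ of at most $k^2$ modes whose matrices span all the $X_l(y)$. For $l\notin J$, the matrix $X_l(y)$ commutes with this spanning set. The matrices of the modes outside $J$ therefore form a commuting family.

Split $\mathbb C^k$ into its at most $k$ joint generalized eigenspaces. On the $j$th one, $X_l(y)=w_l^j(y)I+N_l^j(y)$, where $w_l^j$ is linear and $w_l^j(z_l^0)=1$. The $N_l^j(y)$ are commuting nilpotent matrices, so any product of $k$ of them vanishes. Expand the product over $l\notin J$. Every nonzero term has the factor $w_l^j$ in each mode, except in $S\cup T\cup J$ and fewer than $k$ others. These exceptions number at most $2n+n^2+n\le4n^2$. On $S\cup T\cup J$, choose the factors of $w^j$ arbitrarily. □

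**Proof of Theorem 2.** For each rigid covariate, fix base levels $a_l^0,b_l^0$ and put $x_l^0=\phi_l(a_l^0,b_l^0)$. By inclusion-exclusion, $f=\sum_Sf_S$, where $S$ runs over sets of rigid covariates. Here $f_S$ is obtained by taking the difference between $x_l$ and $x_l^0$ in each $l\in S$, and setting the other rigid covariates to their base values. Thus $f_S$ involves no rigid covariate outside $S$, and it vanishes if $x_l=x_l^0$ for some $l\in S$.

We first show that $f_S\ne0$ implies $|S|<5n^3$, where $n=K^{2c}$. Fixing the attributes outside $S$ suitably gives a submatrix $\theta'\in\bigotimes_{l\in S}\mathcal V_l$ and linear functionals $\tau_l$ on $\mathcal V_l$ that vanish on constants, with $(\bigotimes_l\tau_l)(\theta')\ne0$. Rigid covariates have indices one. By Theorem 1, Lemma 4 applies to $\theta'$ as a tensor with $2|S|$ modes.

The factors of $w^j$ in the modes $u_l$ and $i_l$ form a rank-one matrix. For any one prescribed $j$, the functional $\tau_l$ extends to all $A_l\times B_l$ matrices so as to vanish on this matrix. This is clear if the matrix lies outside $\mathcal V_l$. If it lies inside, it is constant by rigidity, and $\tau_l$ already vanishes on it.

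If $|S|\ge5n^3\ge n(4n^2+1)$, assign disjoint sets of $4n^2+1$ covariates to the indices $j$, and extend each $\tau_l$ accordingly. Then $\bigotimes_l\tau_l$ annihilates every term in Lemma 4, a contradiction.

We next show that at most $K$ sets are maximal among those with $f_S\ne0$. For a real $v\in\mathcal V_l$, put

$$\partial v(a,b)=v(a,b)-v(a,b_l^0)-v(a_l^0,b)+v(a_l^0,b_l^0).$$

If $\partial v=0$, the entrywise exponential of $v$ is a rank-one element of $\mathcal V_l$, so $v$ is constant. Hence $\partial$ is injective on the real elements of $\mathcal V_l$ that vanish at $(a_l^0,b_l^0)$.

Let $P_S$ be the row operation that takes the difference between $u_l$ and $a_l^0$ for $l\in S$, and sets $u_l=a_l^0$ for the other rigid $l$. Let $Q_T$ be the corresponding column operation. Only $f_{S\cup T}$ contributes to $P_S\theta Q_T$. For distinct maximal sets $S$ and $T$, this matrix is zero. For $S=T$ it is nonzero, because a tensor product of injective maps is injective.

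The block matrix $(P_S\theta Q_T)$ over maximal sets is thus block diagonal with nonzero diagonal blocks, and its rank is at most $K$. So there are at most $K$ maximal sets. Their union has at most $5Kn^3$ elements and contains every rigid covariate on which $f$ depends. □

**Proof of Theorem 3.** We use two standard results. First, for responses bounded by one, least squares over a class $\mathcal F$ of functions bounded by one with pseudo-dimension $V$ satisfies

$$E\|\hat\theta-\theta^0\|^2_\pi\le2\inf_{\theta\in\mathcal F}\|\theta-\theta^0\|^2_\pi+C(V+1)\frac{\log N}{N}\tag{13}$$

(Györfi et al., 2002, Theorem 11.5). Second, by Warren's bound, $n\ge P$ real polynomials of degree at most $\Delta$ in $P$ variables have at most $(8e\Delta n/P)^P$ sign patterns (Goldberg and Jerrum, 1995). Suppose that $\mathcal F$ is covered by $M$ families, in each of which the function values are rational functions of degree at most $\Delta$ in $P$ parameters. Comparing the number of sign patterns with $2^n$ gives

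$$V\le C\{P\log(2\Delta)+\log M\}.\tag{14}$$

*Upper bound.* Let $\theta\in\Theta_K$ be nonzero. Delete the rigid covariates on which it does not depend. By Theorem 2, there are at most $(d+1)^{CK^C}$ possible remaining sets, each of size at most $d_1+CK^C$. Write $\theta_{ui}=p_u^Tq_i$ with the smallest possible number of factors. We parametrize $p$; the treatment of $q$ is symmetric.

Put $\bar s=\prod_ls_l$ and $T=\{l:s_l\ge2\}$, so that $|T|\le\log_2\bar s$. For every $T'\supseteq T$, Theorem 1 gives $\operatorname{rank}(\theta;u_{T'})\le K^c$. The same holds for $p$, because the coordinates of $q$ are linearly independent. As in (2),

$$p_u^T=g(u_T)^T\prod_{l\notin T}F_l(u_l),$$

where the matrices have size at most $K^c$, and the $k\le K^c$ coordinates of $g$ form a basis of the column space of the unfolding along $u_T$. Thus $\theta_{ui}=g(u_T)^T\tilde q(u_{T^c},i)$, and the $k$ coordinates of $\tilde q$ are linearly independent.

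For $l\in T$, let $\mathcal X_l\subseteq\mathbb R^{A_l}\otimes\mathbb R^k$ be spanned by the fibers of $g$ along $u_l$, which are obtained by fixing its other arguments. Let $\mathcal G$ be the space of all $g'$ whose fibers along $u_l$ lie in $\mathcal X_l$ for every $l\in T$. It contains $g$.

For $g'\in\mathcal G$, every slice of $g'^T\tilde q$ in the variables $(u_l,i_l)$, $l\in T$, is a linear combination of such slices of $\theta$. It therefore lies in $\mathcal V_l$. Stack the tensors $g'^T\tilde q$ over a basis of $\mathcal G$, let $E$ index the basis, and let $F$ index $(u_{T^c},i_{T^c})$. The stack has rank $\dim\mathcal G$ along $E$, and rank at most $k$ along $(E,u_T)$. By (11),

$$\dim\mathcal G\le K^{c^2}\bar s.$$

The space $\mathcal G$ is the kernel of the positive semidefinite matrix $\Gamma=\sum_{l\in T}\Gamma_l$, where $\Gamma_l$ applies the projector onto $\mathcal X_l^\perp$ to every fiber along $u_l$. The order of $\Gamma$ is at most $n_0=K^cL^{|T|}$.

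Choose $\dim\mathcal G$ entries that determine an element of $\mathcal G$. The principal submatrix of $\Gamma$ on the other entries is then invertible. By Cramer's rule, $g$ is a rational function of degree at most $n_0+1$ in the chosen entries and the entries of the $|T|$ projectors. There are at most $(n_0+1)^{K^{c^2}\bar s}$ ways to choose the entries.

Each projector has at most $L^2K^{2c}$ entries, each $F_l$ has at most $LK^{2c}$ entries, and $\log n_0\le C\log(K\Lambda)$. Pad the $F_l$ with zeros to fixed sizes, and count $q$ in the same way. We obtain

$$P\le CK^C\Lambda,\qquad\log(2\Delta)\le C\log(K\Lambda),\qquad\log M\le CK^C\Lambda\log\Lambda.$$

By (14), $V\le CK^C\Lambda\log\Lambda$. The upper bound follows from (13) if $\Lambda\le N$, and it is trivial otherwise.

*Lower bound.* Call $n$ *attainable* if there are $n$ pairs and matrices $\theta^\beta\in\Theta_K$, $\beta\in\{0,1\}^n$, such that the value at the $j$th pair depends only on $\beta_j$ and changes by at least one with it. The following numbers are attainable.

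- **$\prod_ls_l$ and $\prod_lt_l$.** Products of blocks give $\prod_ls_l$ disjoint rectangles with a common column set. The indicator of any union of them lies in $\Theta_1$. Take one pair from each rectangle. The item case is symmetric.

- **$d_1$.** If $\phi_l$ is not rigid, $\mathcal V_l$ contains a nonconstant rank-one matrix $v$. From it we construct a rank-one $v_l\in\mathcal V_l$ with $|v_l|\le1$ that equals one at a first cell and has nonpositive real part at a second cell. If $v$ has a zero entry, take the indicator of its support. Otherwise scale one entry to one, and take a suitable entrywise power of $v/|v|$ or of $\exp(\sqrt{-1}\,\lambda\log|v|)$ with $\lambda$ real. The matrices $\operatorname{Re}\prod_{l:\beta_l=1}v_l$ lie in $\Theta_2$. Let the $l$th pair use the second cell in coordinate $l$ and the first cell in the other nonrigid coordinates.

- **$\lfloor\log_2d\rfloor$.** Fix one value $x_l^*$ of each covariate. The matrix $I(x_l=x_l^*)$ has rank at most $L\le K$. Choose the $j$th pair so that $x_l=x_l^*$ exactly when the $j$th binary digit of $l-1$ is one.

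Thus some $n\ge\Lambda/5$ is attainable. Let $\pi$ be uniform on the $n$ pairs. Take ratings in $\{-1,1\}$ with mean $\delta\theta^\beta$, where $\delta=\frac12\min\{1,(n/N)^{1/2}\}$. If $\beta$ and $\beta'$ differ in one coordinate, the Kullback-Leibler divergence between the two samples is at most $(N/n)(2\delta)^2/(3/4)\le4/3$. Their total variation distance is then at most $(2/3)^{1/2}$. Assouad's lemma gives $\mathcal R_N\ge\delta^2/C$. □

**Proof of Corollary 1.** Evaluate (3) in the three cases, and solve the bounds of Theorem 3 for $N$. □

**Proof of Corollary 2.** Consider the unfolding of $\theta^0$ along $u_T$. For a continuous covariate $l\notin T$, every $(u_l,i_l)$ has the same covariate value as some $(a_l^*,i_l')$. Restricting to the columns with $u_l=a_l^*$ for all such $l$ therefore leaves the rank unchanged.

Now restrict $u_T$ and the continuous item attributes to arbitrary finite sets. Apply (11) to the discrete covariates outside $T$, with $E$ indexed by $u_T$ and $F$ by the remaining item attributes. This gives $\operatorname{rank}(\theta^0;u_T)\le K^c$. The same holds for items, so every unfolding of $f$ has rank at most $K^{2c}$.

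Let $m=\lceil N^{1/(2\alpha+1)}\rceil$. The restriction of $f$ to the grid belongs to the fitted class, and its squared approximation error is at most $(\sqrt d/m)^{2\alpha}\le dm^{-2\alpha}$. The class is parametrized by polynomials of degree $d$ in at most $d\max(m,L^2)K^{4c}$ variables. The result follows from (13) and (14). □

**Proof of Theorem 4.** Let $\Pi_l$ be the orthogonal projector onto $\mathcal H_l\otimes L^2(\nu_{l+1}\times\cdots\times\nu_d)$. These spaces decrease with $l$, and $\Pi_0$ is the identity.

Condition on the stages before $l$. Then $\hat G_l$ has mean $G_l=E(bb^T)$, where $b=E\{f(x)w(x)\mid x_{l+1},\dots,x_d\}$. By Theorem 1, $G_l$ has rank at most $D$. Since $w(x)$ and $w(x')$ are independent and each has at most $L^2D$ orthonormal coordinates,

$$E\|\hat G_l-G_l\|_F^2\le(L^2D)^2/n.$$

Let $\hat P$ project onto the selected eigenvectors, and let $P$ be a projector of the same rank whose range contains that of $G_l$. Because $\operatorname{tr}\hat G_l\hat P\ge\operatorname{tr}\hat G_lP$,

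$$\|\Pi_{l-1}f\|^2-\|\Pi_lf\|^2=\operatorname{tr}G_l(P-\hat P)\le\operatorname{tr}(G_l-\hat G_l)(P-\hat P)\le\sqrt{2D}\,\|\hat G_l-G_l\|_F.$$

Summing over $l$ gives $E\|f-\Pi_df\|^2\le\sqrt2L^2dD^{3/2}n^{-1/2}$. The last stage estimates at most $D$ coefficients of $\Pi_df$ without bias, each with variance at most $1/n$. Adding $D/n$ proves the bound.

The basis functions are stored as products of matrices, as in (2), so each evaluation takes polynomially many operations. □
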